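# Local Refinement Degrades Minimum Bisection in the Sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scarlett and Cevher bounded the partial recovery error of the minimum-bisection decoder in the sparse two-community stochastic block model. They improved the bound by adding a leave-one-out majority vote, and conjectured further gains from iterating. We ask whether the vote improves the decoder, or only its bound. For large constant degrees, we prove that the vote strictly *increases* the average error, and that the unrefined decoder already beats the limit of the conjectured iteration. This holds at every fixed signal strength covered by their refinement theorem, and at every fixed ratio of the edge probabilities. In the latter case, we determine the errors of both decoders to second order.

## I. Introduction

A standard design for community detection has two steps: compute a global estimate, then relabel each node by a vote among its neighbors [2], [3]. The vote is regarded as a clean-up, and it often turns a crude guarantee into a near-optimal one.

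Scarlett and Cevher [1] used this design with an unusually strong first step, an exact minimum bisection. Their guarantee after the vote is much better than their guarantee before it. Two upper bounds do not show which decoder is better, however. In this paper, we compare the decoders themselves, and find that their order is the opposite of the order of the bounds.

### A. The Model and the Two Decoders

The labels $\sigma_1,\dots,\sigma_n\in\{-1,1\}$ are independent and uniform. Given the labels, the graph $G$ contains each edge $ij$ independently, with probability $a/n$ if $\sigma_i=\sigma_j$ and $b/n$ otherwise. The constants $a>b>0$ do not depend on $n$. The error of an estimate $\tau$, up to relabeling, is
$$r(\sigma,\tau)=\tfrac12\big(1-\tfrac1n|\langle\sigma,\tau\rangle|\big).$$
We consider the two decoders of [1].

* The **minimum-bisection decoder** outputs a vector $\tau\in\{-1,1\}^n$ with $\sum_i\tau_i=0$ that cuts the fewest edges. We take it to be uniform among the minimizers. If the number of nodes is odd, one node is set aside and labeled at random. The error of this decoder is denoted by $R_n$.
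* The **two-step decoder** runs minimum bisection on $G-j$ for each node $j$, with independent randomness. It negates the $j$-th output if that output is negatively correlated with the first one. It then gives $j$ the majority label of its neighbors in the $j$-th output, with ties going to $-1$. Its error is denoted by $\widehat R_n$.

### B. Previous Work and Contributions

Define
$$d=\frac{a+b}2,\qquad D=d-\sqrt{ab},\qquad \lambda=\frac{a-b}{2\sqrt d},$$
so that $\lambda^2=2D(1-\frac D{2d})$. Let $V_\alpha$ be the difference of two independent Poisson variables with means $\frac a2(1-\alpha)+\frac b2\alpha$ and $\frac b2(1-\alpha)+\frac a2\alpha$, and put
$$f(\alpha)=\mathbb P[V_\alpha<0]+\tfrac12\mathbb P[V_\alpha=0].$$
This function is continuous and increasing on $[0,\frac12]$, with $f(0)>0$ and $f(\frac12)=\frac12$. Let $\alpha_\infty$ be its smallest fixed point.

The results of [1] are as follows.

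1. Every decoder has average error at least $f(0)-o(1)$.
2. With high probability $R_n\le\alpha_{\rm hp}+o(1)$, where $\alpha_{\rm hp}\in(0,\frac12]$ solves $H_2(\alpha)=D\alpha(1-\alpha)$, if a solution exists.
3. If $\alpha_{\rm hp}<\frac14$, that is, if $D>D_0:=\frac{16}3H_2(\frac14)\approx2.999$, then $\mathbb E\widehat R_n\le f(\alpha_{\rm hp})+o(1)$.

It is also conjectured there that further rounds achieve $f(f(\alpha_{\rm hp}))$, and so on. A decreasing sequence of such iterates converges to a fixed point, so none of these improvements goes below $\alpha_\infty$.

The best error over all decoders is now known, and is attained by belief propagation [4], [5]. This does not determine the error of either decoder above. For penalized likelihood, two-step and semidefinite methods, the analyses in [6], [2], [7] give errors of the form $e^{-(1+o(1))D}$ as $D\to\infty$, which is too coarse to separate them.

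The *width* of the minimum bisection was found by Coja-Oghlan, Cooley, Kang and Skubch [8] when $D\ge C\log a$. At large degree, it was related to spin glasses by Dembo, Montanari and Sen [9] and by Sen [10]. For the Gaussian analogue of the model, Javanmard, Montanari and Ricci-Tersenghi [12] gave a non-rigorous replica-symmetric prediction for the maximum-likelihood error, and noted that it should not be exact.

We show that minimum bisection has error strictly below $\alpha_\infty$, and that the vote strictly increases this error. To our knowledge, neither fact was known. We borrow the Gaussian comparison from [9], [10], the reduction to an external field from Chen [11], and the picture of a rigid core with small components outside it from [8]. The main new ingredients are a differential inequality for the Parisi functional (Lemma 2) and a second-order count of the errors of a uniform minimum bisection.

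### C. Notation

Logarithms are natural, and $H_2$ is the binary entropy function. We write $\varphi$ and $Q$ for the density and upper tail of a standard normal variable $Z$, and set $g=1-2Q$. We write $i\sim j$ for adjacency.

The terms "w.h.p." and $o(\cdot)$ refer to $n\to\infty$ with $a,b$ fixed. The term $o_a(1)$ tends to zero as $a\to\infty$, uniformly over the admissible $b$. Constants in $O(\cdot)$ are absolute, and $\tilde O(x)$ denotes a quantity of magnitude at most $a^Cx$ for an absolute constant $C$.

## II. Main Results

We first state the comparison, and then two sharper results that imply it. The proofs are in Section III.

### A. Comparison of the Two Decoders

**Theorem 1** *(Refinement Increases the Error).* There are absolute constants $a_0$ and $C_0$ such that the following holds. Let $a\ge a_0$ and $a>b>0$, and suppose that
$$\text{(I)}\quad D_0<D\le\tfrac1{40}\log a\qquad\text{or}\qquad\text{(II)}\quad D\ge C_0\log a .$$
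Then, with $\delta=e^{-3D}/500$,
$$R_n\le\alpha_\infty-\delta\quad\text{w.h.p.},\tag{1}$$
$$\liminf_{n\to\infty}\mathbb E\widehat R_n\ \ge\ \limsup_{n\to\infty}\mathbb ER_n+\delta.\tag{2}$$

For sufficiently large $a$, case (I) includes every fixed $D>D_0$. Case (II) includes every fixed ratio $a/b>1$, such as the example $a=2b$ of [1].

### B. Moderate Signal

Let $\mathcal H(x)=n^{-1/2}\sum_{i<j}Z_{ij}x_ix_j$, with independent standard normal $Z_{ij}$. The ground-state energy of the Sherrington–Kirkpatrick model in a field $h$ is
$$\mathcal E(h)=\lim_{n\to\infty}\frac1n\max_{x\in\{-1,1\}^n}\Big(\mathcal H(x)+h\sum_ix_i\Big).$$

**Theorem 2** *(Moderate Signal).* Suppose that $a\ge a_0$ and (I) holds. Then $\Psi(m)=\mathcal E(\lambda m)-\lambda m^2/2$ has a unique maximizer $m_*$ on $[0,1]$. With $\rho_*=(1-m_*)/2$, we have
$$R_n=\rho_*+O(d^{-1/12})\quad\text{w.h.p.},\qquad Q(\lambda m_*)\ge\rho_*+\frac{\varphi(\lambda)^3}{20}.$$
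Moreover, (1) and (2) hold with $\delta=\varphi(\lambda)^3/30$.

Here $Q(\lambda m_*)$ is the Gaussian approximation to $f(\rho_*)$, the error probability of one vote. If $\mathcal E(h)$ is replaced by its replica-symmetric approximation $\mathbb E|h+Z|$, then $\Psi'(m)=0$ becomes $m=g(\lambda m)$, which is the fixed-point equation of iterated voting. The proof shows that the correction to this approximation moves the maximizer toward the true labels.

Since $\lambda^2\le2D$ and $30(2\pi)^{3/2}<500$, Theorem 2 gives case (I) of Theorem 1.

### C. Strong Signal

Let $p_k=\mathbb P[V_0=k]$, and define
$$\Gamma=(p_1-p_{-1})\Big(\frac{a+b}8\,p_0+\frac b{12}(p_1+p_{-1})\Big).\tag{3}$$

**Theorem 3** *(Strong Signal).* Suppose that $a\ge a_0$ and (II) holds. Then $\Gamma\ge a^{-2}e^{-2D}$, and
$$\alpha_\infty=f(0)\Big(1+\frac{a-b}4(p_{-1}+2p_0+p_1)\Big)+\tilde O(e^{-3D}),\tag{4}$$
$$R_n=\alpha_\infty-\Gamma+\tilde O(e^{-3D})\quad\text{w.h.p.},\tag{5}$$
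$$\mathbb E\widehat R_n=\alpha_\infty+\tilde O(e^{-3D})\quad\text{for all large }n.\tag{6}$$
The constants in $\tilde O(\cdot)$ do not depend on $C_0$.

Taking $C_0$ large gives case (II) of Theorem 1.

The proof shows that the gap $\Gamma$ comes from adjacent pairs of nearly tied nodes. In the two-step decoder, a tied neighbor of $j$ is labeled by a coin flip and then casts a full vote. In a minimum bisection, that neighbor follows $j$, and so in effect abstains.

### D. Discussion and a Conjectured Extension

Our results are consistent with the upper bounds of [1], and they do not concern cheaper first steps, for which a vote can help.

Theorem 1 does not cover small $a$, or the window $\frac1{40}\log a<D<C_0\log a$. Its constants are not optimized, and it says nothing about the finite range of $a$ plotted in [1]. We conjecture that (1) and (2) hold with some $\delta>0$ whenever $D>D_0$.

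### E. Numerical Examples

First let $D=3$ and $a\to\infty$. The bounds of [1] are about $0.25$ before the vote and $0.11$ after it. Theorem 1 and the converse bound $f(0)$ place the average error of the unrefined decoder between $0.0071$ and $0.0080$.

Next fix $\kappa=\sqrt{a/b}$ and let $a\to\infty$. We have $p_k=e^{-d}\kappa^kI_k(\sqrt{ab})$, where $I_k$ is the modified Bessel function, and $I_k/I_0$ tends to $1$ from below. Hence
$$\frac{\Gamma}{\alpha_\infty-f(0)}\to\frac{(\kappa^4-1)(3\kappa+2)}{3\kappa(\kappa+1)^4}.$$
The vote therefore multiplies the excess error over the converse bound by about $1.15$ when $a=2b$, and by about $1.62$ when $a=9b$. This factor is unbounded as $a/b$ grows.

## III. Proofs

Deleting a bounded number of prescribed nodes gives a graph within $o(1)$ in total variation of the block model on the remaining nodes. We may therefore assume that $n$ is even when studying $R_n$, and apply the conclusions to $G-j$.

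Give each edge the sign $J_{ij}=\sigma_i\sigma_j$, and call $L_i=\sum_{j\sim i}J_{ij}$ the *margin* of node $i$. We use the standard local limit of the model (see, e.g., [8, Lemma 2.3]). The empirical distribution of neighborhoods of any fixed radius converges in probability to that of a Galton–Watson tree. In this tree, each node has $\mathrm{Poisson}(a/2)$ children along positive edges and, independently, $\mathrm{Poisson}(b/2)$ children along negative edges. The root label is uniform and independent of the signed tree.

### A. The Effect of the Vote

Let $X_\rho$ be the difference of independent Poisson variables with means $\rho a/2$ and $\rho b/2$.

**Lemma 1** *(Two-Sided Bound).* Suppose that $R_n\in I$ w.h.p., where $I\subset[0,\frac14)$ is a closed interval. Let $t$ satisfy $\mathbb P[V_0\le t]\le\frac12$. Then
$$\min_If-2\max_{\rho\in I}\mathbb P[X_\rho>t/2]-o(1)\ \le\ \mathbb E\widehat R_n\ \le\ \max_If+o(1).$$

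*Proof.* Let $\tau^j$ be the output on $G-j$, oriented to have nonnegative correlation with $\sigma$, with ties broken at random. The actual first output is $s\tau^1$, where $s$ is a uniform sign independent of $\sigma$, $G$ and all the $\tau^j$.

For each $j$, with probability $1-o(1)$ uniformly in $j$, both $\tau^1$ and $\tau^j$ have error in $I$. They are then positively correlated, so the aligned $j$-th output is $s\tau^j$.

Put $Y_j=\sigma_j\sum_{i\sim j}\tau_i^j$. Given $\sigma$, the vector $\tau^j$ is independent of the edges at $j$. Since $\tau^j$ is balanced and $\sum_i\sigma_i=o(n)$ w.h.p., its errors are split equally between the communities, up to $o(n)$. Given that its error is $\rho$, the laws of $Y_j$ and $(L_j-Y_j)/2$ are therefore within $o(1)$ of those of $V_\rho$ and $X_\rho$.

Let $\hat\sigma$ be the final estimate, and let $e_n$ be the fraction of nodes with $s\hat\sigma_j\ne\sigma_j$. Because $s$ is uniform, a tied vote gives an error with probability $\frac12$. Thus $\mathbb Ee_n$ lies between $\min_If-o(1)$ and $\max_If+o(1)$.

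Finally, $\widehat R_n=e_n-2(e_n-\frac12)_+$. An error at $j$ requires $Y_j\le0$, and hence either $L_j\le t$ or $(L_j-Y_j)/2>t/2$. The fraction of nodes of the first kind converges in probability to $\mathbb P[V_0\le t]\le\frac12$. It follows that
$$\mathbb E(e_n-\tfrac12)_+\le\max_{\rho\in I}\mathbb P[X_\rho>t/2]+o(1).\qquad\blacksquare$$

### B. An Inequality for the Ground-State Energy

We use the zero-temperature Parisi formula of Auffinger and Chen [13, Theorem 1 and Corollary 2]. For a nonnegative, nondecreasing step function $\gamma$ on $[0,1)$, let $\Phi$ solve
$$\partial_t\Phi+\tfrac12\big(\partial_x^2\Phi+\gamma(t)(\partial_x\Phi)^2\big)=0,\qquad\Phi(1,x)=|x|.$$
The formula states that
$$\mathcal E(h)=\inf_\gamma\mathcal P_\gamma(h),\qquad\mathcal P_\gamma(h)=\Phi(0,h)-\frac12\int_0^1t\gamma(t)\,dt.\tag{7}$$

Let $B_t$ be a standard Brownian motion, with density $\varphi_t$. On an interval $[t,t')$ where $\gamma=y$, the solution is
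$$\Phi(t,x)=y^{-1}\log\mathbb Ee^{y\Phi(t',x+B_{t'-t})},$$
with a plain expectation when $y=0$. Thus $\Phi(t,\cdot)$ is even, convex and $1$-Lipschitz, and it is smooth for $t<1$.

**Lemma 2** *(Monotonicity of the Correction).* Let $\Delta(h)=\mathbb E|h+Z|-\mathcal E(h)$.

(a) The function $\Delta$ is nonincreasing on $[0,\infty)$, and $-\Delta'(h)\ge\varphi(h)^3/10$ for almost every $h\ge\sqrt2$.

(b) For $0\le h_0<h_1$, the function $\mathcal E(h)-\frac{Q(h_0)}{h_1-h_0}h^2$ is concave on $[h_1,\infty)$.

*Proof.* **Step 1: A differential inequality for every $\gamma$.** Put $u=\partial_x\Phi$. Duhamel's formula gives
$$\Phi(t,x)=\mathbb E|x+B_{1-t}|+\frac12\int_t^1\gamma(s)\,\mathbb E\big[u(s,x+B_{s-t})^2\big]ds.\tag{8}$$
The function $u(s,\cdot)^2$ is even and nondecreasing in $|x|$, and Gaussian convolution preserves these properties. Differentiating (8) therefore yields
$$u(t,x)\ge g\big(x/\sqrt{1-t}\big),\qquad x\ge0.\tag{9}$$

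We can thus write $1-u(t,x)^2=\mathbb P[\ell_t>|x|]$ for a positive random variable $\ell_t$. By (9) and Chebyshev's inequality, for $h\ge\sqrt2$,
$$\mathbb P[\ell_t>h]\le4Q\big(h/\sqrt{1-t}\big)\le\frac{2(1-t)}{h^2}\le1-t.\tag{10}$$

Let $\Delta_\gamma(h)=\mathbb E|h+Z|-\mathcal P_\gamma(h)$. By (8),
$$\Delta_\gamma(h)=\frac12\int_0^1\gamma(t)\big(N_t(h)-(1-t)\big)dt,\qquad N_t(h)=\mathbb E\int_{h-\ell_t}^{h+\ell_t}\varphi_t(z)\,dz.$$
For $h\ge0$ we have
$$-N_t'(h)=\mathbb E\big[\varphi_t(h-\ell_t)-\varphi_t(h+\ell_t)\big]=\mathbb E\int_{h-\ell_t}^{h+\ell_t}\frac zt\,\varphi_t(z)\,dz,$$
and the quantity inside the expectation is nonnegative. Hence $\Delta_\gamma$ is nonincreasing on $[0,\infty)$.

Now let $h\ge\sqrt2$ and $0<\ell\le h$. A conditional mean over an interval increases with both endpoints, so
$$\frac{\int_{h-\ell}^{h+\ell}(z/t)\varphi_t(z)\,dz}{\int_{h-\ell}^{h+\ell}\varphi_t(z)\,dz}=\frac1{\sqrt t}\,\mathbb E\Big[Z\,\Big|\,\tfrac{h-\ell}{\sqrt t}\le Z\le\tfrac{h+\ell}{\sqrt t}\Big]\ge\mathbb E\big[Z\mid0\le Z\le\sqrt2\big]>\frac12 .$$
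Together with (10), this gives $-N_t'(h)\ge\frac12\big(N_t(h)-(1-t)\big)$. Integrating against $\gamma$ gives $-\Delta_\gamma'\ge\frac12\Delta_\gamma$ on $[\sqrt2,\infty)$.

By (7), $\Delta=\sup_\gamma\Delta_\gamma$, and suprema preserve monotonicity. Hence $\Delta$ is nonincreasing on $[0,\infty)$, and $e^{h/2}\Delta(h)$ is nonincreasing on $[\sqrt2,\infty)$. Since $\Delta$ is Lipschitz, part (a) follows once we show that $\Delta(h)\ge\varphi(h)^3/5$ for $h\ge\sqrt2$.

**Step 2: A trial function.** Fix $h\ge\sqrt2$. Put $s=\varphi(h)^2$, $q=1-s$ and $y=2/\varphi(h)$, and take $\gamma=y\mathbf 1_{[q,1)}$. Using $e^{|z|}\le2\cosh z$, we obtain
$$\Phi(q,x)\le|x|+y^{-1}e^{-2y|x|}+ys/2.$$
The term subtracted in (7) equals $ys/2-ys^2/4$. Therefore
$$\mathcal P_\gamma(h)\le\mathbb E|h+B_q|+y^{-1}\mathbb Ee^{-2y|h+B_q|}+\tfrac12\varphi(h)^3 .$$

Since $h\ge1$, the density $\varphi_t(h)$ increases in $t\le1$, and so
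$$\mathbb E|h+Z|-\mathbb E|h+B_q|=\int_q^1\varphi_t(h)\,dt\ge s\varphi_q(h).$$
We have $h\varphi(h)\le0.21$ and $q\ge0.97$. These imply $h/q\le y/9$ and $\varphi_q(h)\ge\varphi(h)e^{-h^2s/(2q)}\ge0.97\varphi(h)$. The density of $h+B_q$ at $x$ is at most $\varphi_q(h)e^{hx/q}$, so
$$y^{-1}\mathbb Ee^{-2y|h+B_q|}\le\frac{4\varphi_q(h)}{4y^2-h^2/q^2}\le0.26\,s\varphi_q(h).$$
Combining these bounds gives $\Delta(h)\ge(0.74\cdot0.97-0.5)\varphi(h)^3\ge\varphi(h)^3/5$.

**Step 3: Concavity.** We first check, by a standard maximum principle argument, that $u(0,\cdot)$ is concave on $[0,\infty)$. Replace the terminal condition by $\beta^{-1}\log\cosh\beta x$. Then $u$ and its $x$-derivatives are bounded, and $w=\partial_x^2u$ solves
$$\partial_tw+\tfrac12\partial_x^2w+\gamma u\,\partial_xw+3\gamma(\partial_xu)w=0.$$
We have $w(t,0)=0$, and $w(1,x)\le0$ for $x\ge0$. The maximum principle gives $w\le0$ for $x\ge0$.

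As $\beta\to\infty$, the convex functions $\Phi(0,\cdot)$ converge uniformly, so their derivatives converge pointwise. Hence the concavity passes to the limit.

For $h\ge h_1$, concavity and (9) give
$$\mathcal P_\gamma''(h)\le\frac{u(0,h)-u(0,h_0)}{h-h_0}\le\frac{2Q(h_0)}{h_1-h_0}.$$
Part (b) follows from (7), because an infimum of concave functions is concave. $\blacksquare$

### C. Proof of the Moderate-Signal Result (Theorem 2)

Put $\eta=\varphi(\lambda)^3/10$. For $a_0$ large, (I) gives $2.4^2\le\lambda^2\le\frac1{20}\log a$. Thus $\eta\ge a^{-3/40}/158$, and
$$d^{-1/12}=o_a(1)\,\eta.\tag{11}$$

**Step 1: The maximizer of $\Psi$.** Let $\zeta(m)=m-g(\lambda m)$. The derivative of $\mathbb E|h+Z|$ is $g(h)$, so
$$\Psi'(m)=\lambda\big(-\zeta(m)-\Delta'(\lambda m)\big)\quad\text{for almost every }m.$$
The function $\zeta$ is convex on $[0,1]$, with $\zeta(0)=0$. Also $\zeta(0.98)<0$, since $Q(2.352)<0.01$. By Lemma 2(a), $\Psi$ is therefore nondecreasing on $[0,0.98]$.

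On $[0.98,1]$, we have $0<\zeta'\le1$, and $\Psi'\ge\lambda(\eta-\zeta)$ almost everywhere. Apply Lemma 2(b) with $h_0=0.8\lambda$ and $h_1=0.98\lambda$. Since $Q(1.92)/0.18<\frac14$, the function $\Psi(m)+\lambda m^2/4$ is concave on this interval.

Let $m_*$ maximize $\Psi$ on $[0.98,1]$. We have $\zeta(1)=2Q(\lambda)>\eta$, and $\Psi$ is strictly increasing wherever $\zeta<\eta$ in this interval. Hence
$$\zeta(m_*)\ge\eta,\qquad m_*\ge0.98+\eta.\tag{12}$$
The first inequality is the stated bound on $Q(\lambda m_*)$. Combining concavity on $[0.98,1]$ with monotonicity on $[0,0.98]$, we also obtain
$$\Psi(m)\le\Psi(m_*)-\tfrac\lambda4\min\{|m-m_*|,\eta\}^2,\qquad m\in[0,1].\tag{13}$$
In particular, the maximizer on $[0,1]$ is unique.

**Step 2: Gaussian comparison.** Condition on labels with $|\sum_i\sigma_i|\le n^{2/3}$, and write $m(\tau)=\langle\sigma,\tau\rangle/n$. Let $(A_{ij})$ be the adjacency matrix. For a nonempty set $\mathcal A$ of bisections, define
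$$M(\mathcal A)=\max_{\tau\in\mathcal A}\frac1{n\sqrt d}\sum_{i<j}A_{ij}\tau_i\tau_j,\qquad M'(\mathcal A)=\max_{\tau\in\mathcal A}\Big(\frac{\mathcal H(\tau)}n+\frac\lambda2m(\tau)^2\Big).$$
Minimum bisections are the maximizers of the first objective. We claim that
$$M(\mathcal A)=\mathbb EM'(\mathcal A)+O(d^{-1/6})\quad\text{w.h.p.}\tag{14}$$

Since $\mathbb EA_{ij}=(d+\lambda\sqrt d\,\sigma_i\sigma_j)/n$, the mean of the first objective is $\frac\lambda2m(\tau)^2+o(1)$, uniformly over bisections. The centered entries $(A_{ij}-\mathbb EA_{ij})/\sqrt d$ have variance $\frac1n(1+O(\lambda/\sqrt d)+o(1))$. Their third absolute moments are at most $2/(n\sqrt d)$.

Replace each maximum by $(\beta n)^{-1}\log\sum_{\tau\in\mathcal A}e^{\beta n(\cdot)}$, at a cost of at most $(\log2)/\beta$. The second and third derivatives of this function in one entry are $O(\beta/n)$ and $O(\beta^2/n)$. Now replace the centered entries by $Z_{ij}/\sqrt n$, one at a time. Taylor's formula gives
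$$|\mathbb EM(\mathcal A)-\mathbb EM'(\mathcal A)|=O\Big(\frac1\beta+\frac{\beta\lambda+\beta^2}{\sqrt d}\Big)+o(1).$$
Take $\beta=d^{1/6}$. The Efron–Stein inequality gives $\operatorname{Var}M(\mathcal A)=O(1/n)$, and (14) follows.

**Step 3: The overlap of a minimum bisection.** Let $\mathcal E_n(h)=\frac1n\max_x(\mathcal H(x)+h\langle\sigma,x\rangle)$. By sign symmetry, Gaussian concentration and Lipschitz continuity in $h$, we have $\mathbb E\sup_{0\le h\le\lambda}|\mathcal E_n(h)-\mathcal E(h)|\to0$.

For any $\tau$, writing $m=|m(\tau)|$,
$$\frac{\mathcal H(\tau)}n+\frac\lambda2m^2\le\mathcal E_n(\lambda m)-\frac\lambda2m^2.$$
Let $\xi\le\eta$, and let $\mathcal A_1$ consist of the bisections with $\big||m(\tau)|-m_*\big|>\xi$. Then (13) gives
$$\mathbb EM'(\mathcal A_1)\le\Psi(m_*)-\lambda\xi^2/4+o(1).$$

Next let $\mathcal A_0$ be the set of all bisections, and let $x$ be a uniformly chosen maximizer in $\mathcal E_n(\lambda m_*)$. The variables $\sigma_ix_i$ are exchangeable, so
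$$\mathbb E\Big(\sum_ix_i\Big)^2\le2n+\Big(\sum_i\sigma_i\Big)^2=o(n^2).$$
We can therefore balance $x$ by changing $o(n)$ coordinates on average. This changes the unnormalized objective by $o(n)$ in expectation, because the operator norm of $(Z_{ij}/\sqrt n)$ has bounded second moment. Using $m^2/2\ge m_*m-m_*^2/2$, we conclude that
$$\mathbb EM'(\mathcal A_0)\ge\Psi(m_*)-o(1).$$

Take $\xi=Cd^{-1/12}$ with $C$ a large absolute constant, as permitted by (11). Then (14) gives $M(\mathcal A_1)<M(\mathcal A_0)$ w.h.p. Consequently, w.h.p.,
$$R_n\in I:=[\max\{0,\rho_*-\xi\},\ \rho_*+\xi].$$
By (11) and (12), $I\subset[0,0.01]$.

**Step 4: The comparison.** The variable $V_\rho$ has mean $\lambda\sqrt d(1-2\rho)$ and variance $d$. The Berry–Esseen theorem gives $f(\rho)-\rho=\frac12\zeta(1-2\rho)+O(d^{-1/2})$. By (11) and (12),
$$f(\rho)-\rho\ge\big(\tfrac12-o_a(1)\big)\eta\qquad\text{for }0\le\rho\le\rho_*+\xi.\tag{15}$$
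Thus $\alpha_\infty>\rho_*+\xi$, and
$$\alpha_\infty=f(\alpha_\infty)\ge f(\rho_*+\xi)\ge\rho_*+\xi+\eta/3.$$
This proves (1) with $\delta=\eta/3$.

For (2), apply Lemma 1 with $t=0.9\lambda\sqrt d$. This is allowed because $\mathbb P[V_0\le t]=Q(0.1\lambda)+O(d^{-1/2})<\frac12$. For $\rho\le0.01$ and $\theta=20\lambda/\sqrt d=o_a(1)$,
$$\log\mathbb Ee^{\theta X_\rho}=\rho\big(d(\cosh\theta-1)+\lambda\sqrt d\sinh\theta\big)\le3\lambda^2.$$
Since $\theta t/2=9\lambda^2$, we get $\mathbb P[X_\rho>t/2]\le e^{-6\lambda^2}\le\eta/100$. Lemma 1, (11) and (15) now give $\liminf_n\mathbb E\widehat R_n\ge\rho_*+\xi+\eta/3$, which proves (2). $\blacksquare$

### D. Proof of the Strong-Signal Result (Theorem 3)

Write $\varepsilon=e^{-D}$, so that $e^{-a/2}\le\varepsilon\le a^{-C_0}$. Only finitely many absolute exponents occur in the $\tilde O(\cdot)$ terms below, and we choose $C_0$ large in terms of them. Put $\chi(k)=\mathbf 1\{k<0\}+\frac12\mathbf 1\{k=0\}$ and $F(k)=\mathbb P[V_0\le k]$.

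**Step 1: Poisson estimates.** The Chernoff bound gives $F(0)\le\varepsilon$. Termwise comparison gives $p_{k+1}\le\frac a2p_k$ for $k\ge0$, and so
$$F(k+1)\le aF(k),\qquad k\ge0.\tag{16}$$

Let $j=\lfloor\sqrt{ab}/2\rfloor$. The two Poisson variables defining $V_0$ take the values $(j,j)$ with probability $\varepsilon\,\mathbb P[\mathrm{Poisson}(\sqrt{ab}/2)=j]^2$. They take the values $(j+1,j)$ with at least half of this probability. Hence, for an absolute $c>0$,
$$p_0,\,p_1\ge c\varepsilon/a.\tag{17}$$
Also $p_{-1}=\frac bap_1$ and $1-\frac ba\ge\frac{2D}a$. Thus $\Gamma\ge c^2D\varepsilon^2/(4a^2)\ge\varepsilon^2/a^2$. By (16), $\Gamma=\tilde O(\varepsilon^2)$.

For bounded $\psi$, we have
$$\frac d{d\rho}\mathbb E\psi(V_\rho)=\frac{a-b}2\,\mathbb E[\psi(V_\rho-1)-\psi(V_\rho+1)].\tag{18}$$
Therefore $f'(0)=\frac{a-b}4(p_{-1}+2p_0+p_1)$, and both $|f'(\rho)|$ and $|f''(\rho)|$ are at most $a^2\,\mathbb P[V_\rho\le2]$.

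Passing from $V_0$ to $V_\rho$ preserves $d$ and replaces $ab$ by $ab+\rho(1-\rho)(a-b)^2$. For $\rho\le4\varepsilon$, this lowers $D$ by at most $a\sqrt\rho\le1$. Hence $f'$ and $f''$ are $\tilde O(\varepsilon)$ on $[0,4\varepsilon]$, and
$$f(\rho)=f(0)+f'(0)\rho+\tilde O(\varepsilon^3)=f(0)+\tilde O(\varepsilon^2),\qquad 0\le\rho\le4\varepsilon.\tag{19}$$
In particular $f(4\varepsilon)<4\varepsilon$, so $\alpha_\infty<4\varepsilon$. Applying (19) twice at $\rho=\alpha_\infty$ proves (4).

**Step 2: Almost all errors have small margin.** Orient the minimum bisection $\tau$ toward $\sigma$, and let $S=\{i:\tau_i\ne\sigma_i\}$. The following properties hold w.h.p.

* **(P1)** $|S|\le4\varepsilon n$. This follows from [1, Theorem 2], since $\frac{H_2(\alpha)}{\alpha(1-\alpha)}-\log\frac1\alpha\to1$ as $\alpha\to0$.
* **(P2)** The degrees in any node set $T$ sum to at most $10a|T|+\varepsilon^3n$. This follows from the local limit, since $\mathbb E[X\mathbf 1\{X>10a\}]\le e^{-2a}<\varepsilon^3$ for $X\sim\mathrm{Poisson}(d)$.
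* **(P3)** Every set $T$ with $|T|\le a^{-3}n$ spans at most $2|T|$ edges. The union bound for this is $\sum_{1\le k\le a^{-3}n}\big(\frac{e^3a^2k}{16n}\big)^k=o(1)$.

Let $K\ge1$ be the least integer with $F(K)\ge a^2\varepsilon$. By (16), $F(K+17)=\tilde O(\varepsilon)$.

Each community has at least $a^2\varepsilon n/3$ nodes of margin at most $K$. By (P1) and (P2), fewer nodes than this are in $S$ or adjacent to $S$. Hence each side of $\tau$ contains a node of margin at most $K$ that is neither in $S$ nor adjacent to it.

Swap a node $i\in S$ with such a node on the opposite side. The cut cannot decrease, so
$$-L_i+2\sum_{j\in S,\ j\sim i}J_{ij}+K\ge0.$$
Let $U=\{i:L_i\le K+15\}$. It follows that every node of $S\setminus U$ has at least $8$ neighbors in $S$.

Let $W$ be the set of nodes with at least three neighbors in $U$. In the limiting tree, after the edges of a given path or star are removed, the margins of its nodes are independent copies of $V_0$. Counting such paths and stars shows that, w.h.p.:

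* $|U|=\tilde O(\varepsilon)n$, and $\tilde O(\varepsilon^2)n$ nodes of $U$ have a neighbor in $U$;
* $|W|=\tilde O(\varepsilon^3)n$;
* $\tilde O(\varepsilon^3)n$ nodes lie in components of $G[U]$ with three or more nodes.

Put $T=(S\setminus U)\cup W$, so that $|T|\le a^{-3}n$. Every node of $T\setminus W$ has at least $6$ neighbors in $T$. By (P3), $6(|T|-|W|)\le4|T|$, and therefore
$$|S\setminus U|\le3|W|=\tilde O(\varepsilon^3)n.\tag{20}$$

**Step 3: Removing the balance constraint.** A *cell* is a component of $G[U]$ with one or two nodes. A cell is *clean* if it has no neighbor in $S\setminus U$. By Step 2 and (P2), all but $\tilde O(\varepsilon^3)n$ nodes of $S\cup U$ lie in clean cells.

Flipping a set $S'$ of true labels changes the cut by
$$\mathrm{cost}(S')=\sum_{i\in S'}L_i-2\sum_{\text{edges }ij\subset S'}J_{ij},$$
and this cost is additive over disjoint sets with no edges between them.

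Condition on $\sigma$, $G$ and $S\setminus U$, which determine the clean cells, and then on the rest of $S$ outside the clean cells. Let $S_c$ be the part of $S$ in clean cells. Balance means that $\sum_{i\in S}\sigma_i=\frac12\sum_i\sigma_i$. So $S_c$ is uniform among the choices that minimize the total cost of the clean cells subject to
$$\Sigma:=\sum_{i\in S_c}\sigma_i=\Sigma_0,$$
where $\Sigma_0=\tilde O(\varepsilon^3)n$ is a fixed integer. All these choices have $|S|<n/2$, so the orientation imposes no further constraint.

Let $\nu$ be the product law under which each clean cell takes a uniform minimizer of its own cost. If all cells were included, the $\nu$-mean of $\Sigma$ would be $o(n)$, because the root label is independent of the signed tree. Hence $\mathbb E_\nu\Sigma=\tilde O(\varepsilon^3)n$.

By (17) and Step 2, there are $N\ge p_0n/2$ clean one-node cells of margin zero. Under $\nu$, their contribution to $\Sigma$ is an integer shift of a $\mathrm{Binomial}(N,\frac12)$ variable. This binomial takes any given integer value at distance $x\le N/2$ from its mean with probability at least $e^{-4x^2/N}/(N+1)$. The contribution of the other cells is within $n^{2/3}$ of its mean with probability at least $\frac12$. Therefore
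$$\nu[\Sigma=\Sigma_0]\ge\exp\big(-\tilde O(\varepsilon^5)n\big).\tag{21}$$

In particular, the constraint can be met at no extra cost, and the conditional law of $S_c$ is exactly $\nu[\,\cdot\mid\Sigma=\Sigma_0]$. Hoeffding's inequality gives
$$\nu\big[\,\big||S_c|-\mathbb E_\nu|S_c|\big|\ge xn\big]\le2e^{-x^2n^2/(2|U|)}.$$
For $x=a^C\varepsilon^3$ with $C$ a large absolute constant, this is exponentially smaller than (21). Thus, w.h.p.,
$$R_n=\tfrac1n\mathbb E_\nu|S_c|+\tilde O(\varepsilon^3).\tag{22}$$

**Step 4: Counting the errors.** Under $\nu$, a one-node cell $\{i\}$ is wrong with probability $\chi(L_i)$.

Consider a two-node cell $\{i,j\}$ with edge sign $J$, and put $k=L_i-J$ and $l=L_j-J$. Its cost minimizers correspond to the maximizers of $kx+ly+Jxy$ over $x,y\in\{-1,1\}$, where $-1$ denotes an error. Let $\chi_J(k,l)$ be the fraction of these maximizers with $x=-1$.

If $k\ge2$ or $l\ge2$, then $\chi_J(k,l)=\chi(k+J)$. Hence the local quantity
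$$\chi(L_i)+\sum_{j\sim i}\big[\chi_{J_{ij}}(L_i-J_{ij},L_j-J_{ij})-\chi(L_i)\big]$$
equals $\nu[i\in S_c]$ on clean cells, and vanishes outside $U$. By (P2), the remaining nodes contribute $\tilde O(\varepsilon^3)n$ to its sum over $i$. Put $c_1=a/2$ and $c_{-1}=b/2$. The local limit and (22) give, w.h.p.,
$$R_n=f(0)+\sum_{J=\pm1}c_J\sum_{k,l}p_kp_l\big[\chi_J(k,l)-\chi(k+J)\big]+\tilde O(\varepsilon^3).$$

On the other hand, by (18) we can rewrite (4) as
$$\alpha_\infty=f(0)+\sum_{J=\pm1}c_J\sum_{k,l}p_kp_l\,\chi(l)\big[\chi(k-J)-\chi(k+J)\big]+\tilde O(\varepsilon^3).$$
Subtracting, we obtain
$$\alpha_\infty-R_n=\sum_{J=\pm1}c_J\sum_{k,l}p_kp_l\,\Lambda_J(k,l)+\tilde O(\varepsilon^3),\tag{23}$$
where
$$\Lambda_J(k,l)=\underbrace{(1-\chi(l))\chi(k+J)+\chi(l)\chi(k-J)}_{\text{vote}}-\underbrace{\chi_J(k,l)}_{\text{bisection}}.$$

This function vanishes if $|k|\ge2$ or $|l|\ge2$. It satisfies $\Lambda_{-1}(k,l)=\Lambda_1(k,-l)$ and $\Lambda_1(-k,-l)=-\Lambda_1(k,l)$. It is therefore determined by the following values for $J=1$.

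| $(k,l)$ | $(1,1)$ | $(1,0)$ | $(1,-1)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|---|
| vote | $0$ | $1/4$ | $1/2$ | $0$ | $1/2$ |
| bisection | $0$ | $0$ | $1/3$ | $0$ | $1/2$ |
| $\Lambda_1$ | $0$ | $1/4$ | $1/6$ | $0$ | $0$ |

The sum in (23) thus equals
$$\frac a2\cdot\frac{p_0(p_1-p_{-1})}4+\frac b2\Big(\frac{p_0(p_1-p_{-1})}4+\frac{p_1^2-p_{-1}^2}6\Big)=\Gamma,$$
which proves (5).

**Step 5: The two-step decoder.** Apply Lemma 1 with $t=4$, which is allowed because $F(4)=\tilde O(\varepsilon)$. Let $I\subset[0,4\varepsilon]$ be the interval given by (5) and (P1).

Every $\rho\in I$ equals $f(0)+\tilde O(\varepsilon^2)$. By (19) and (4), it follows that $f(\rho)=\alpha_\infty+\tilde O(\varepsilon^3)$. Moreover, $\mathbb P[X_\rho>2]\le(\rho a/2)^3=\tilde O(\varepsilon^3)$. This proves (6). $\blacksquare$

## References

[1] J. Scarlett and V. Cevher, "Partial recovery bounds for the sparse stochastic block model," arXiv:1602.00877.

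[2] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, "Achieving optimal misclassification proportion in stochastic block model," arXiv:1505.03772.

[3] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," arXiv:1407.1591.

[4] E. Mossel, J. Neeman, and A. Sly, "Belief propagation, robust reconstruction, and optimal recovery of block models," arXiv:1309.1380.

[5] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," arXiv:2211.15242.

[6] A. Y. Zhang and H. H. Zhou, "Minimax rates of community detection in stochastic block models," arXiv:1507.05313.

[7] Y. Fei and Y. Chen, "Achieving the Bayes error rate in synchronization and block models by SDP, robustly," arXiv:1904.09635.

[8] A. Coja-Oghlan, O. Cooley, M. Kang, and K. Skubch, "The minimum bisection in the planted bisection model," arXiv:1505.02985.

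[9] A. Dembo, A. Montanari, and S. Sen, "Extremal cuts of sparse random graphs," arXiv:1503.03923.

[10] S. Sen, "Optimization on sparse random hypergraphs and spin glasses," *Random Structures & Algorithms*, 2018.

[11] W.-K. Chen, "On the mixed even-spin Sherrington–Kirkpatrick model with ferromagnetic interaction," arXiv:1105.2604.

[12] A. Javanmard, A. Montanari, and F. Ricci-Tersenghi, "Phase transitions in semidefinite relaxations," arXiv:1511.08769.

[13] A. Auffinger and W.-K. Chen, "Parisi formula for the ground state energy in the mixed $p$-spin model," arXiv:1606.05335.
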